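# Asymptotically Order-Optimal Draft–Verify Decoding: The Whole Latency Distribution for Uniformly Close Drafters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax distribution of the number of target calls in exact autoregressive sampling with a drafter. We assume that the two models' next-token probabilities agree within a factor $e^{\pm\epsilon}$ and that each call scores one sequence. The horizon $T$ tends to infinity, and then $\epsilon$ tends to zero. All optimal quantiles are given by one curve, $(\epsilon^2T/2)\,r(\theta)$, where $r+r\log(\theta^2/r)=2\theta-1$ and $\theta$ encodes the quantile level. A single draft–verify scheme attains the whole curve, including both tails. On a hard random target, no exact sampler improves on any part of it, even with arbitrary queries and backtracking (Theorem 5.2). The scheme is therefore asymptotically minimal in stochastic order. The main tool is a balancing theorem that converts generating-function inequalities into a cost bound valid on every run, while keeping the output law exact (Theorem 3.3). For context-free targets with tempered proposals, we also obtain a sharp law for upper quantiles as the temperature tends to one (Corollary 5.3). The results count target calls only, and the required draft length and horizon may be large.

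## 1 Introduction

Speculative decoding [2, 3] draws text from a cheap drafter and corrects it with a few calls to a target model, so that the output has exactly the target law. The number $N$ of calls is random. Most optimality results concern a mean, such as the expected number of rejections [4] or of tokens produced per round [5, 6]. A user with a deadline needs the distribution of $N$.

The paper [1] proposes the strongest criterion for this purpose: a verifier should minimize $\mathbb E\varphi(N)$ for all nondecreasing $\varphi$ at once. It treats rejections among token-level couplings, and accepted length within one block. This leaves open what happens over a whole decoding run when every exact algorithm may compete. What is the best value of each quantile of $N$, and must different quantiles be traded against each other?

**Contributions.** We answer both questions asymptotically, in the minimax sense, for drafters whose log-probabilities are uniformly within $\epsilon$ of the target's, with one sequence scored per call. Put $D=\epsilon^2T/2$. For $\theta\ge1/2$, let $r(\theta)\in[0,\theta^2]$ solve
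$$r+r\log(\theta^2/r)=2\theta-1. \tag{1}$$
As $T\to\infty$ and then $\epsilon\to0$, Theorem 5.2 gives the following to leading order.

- The optimal median is $D$.
- The shortest deadline that is missed with probability at most $e^{-x^2D}$ is $r(1+x)D$.
- For $0<x<1/2$, the shortest deadline that is met with probability at least $e^{-x^2D}$ is $r(1-x)D$.
- The shortest deadline that is never missed is $\epsilon T/\log(1/\epsilon)$.

One scheme attains all of these values and all intermediate quantiles. For comparison, standard speculative decoding can need about $\epsilon T/2$ calls *on average* in this class.

Only the final text has to follow the target law, and the scheme exploits this. It keeps a private record of how far it is ahead of or behind its budget, and it biases the next block accordingly. The biases cancel exactly when the record is averaged out. Theorem 3.3 constructs such a record, and Theorem 4.1 applies it to block verification.

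**Notation.** Logarithms are natural, and $\mathrm{KL}$ is relative entropy. For $u\in(0,1]$, the $u$-quantile of $N$ is $N[u]=\min\{j:\mathbb P(N\le j)\ge u\}$. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

## 2 Preliminaries: samplers, types, and the latency curve

Fix a finite vocabulary, proposal conditionals $p(\cdot\mid x)$ and target conditionals $q(\cdot\mid x)$. Write $P,Q$ for the corresponding laws of strings. The pair is *$\epsilon$-close* if
$$e^{-\epsilon}p(v\mid x)\le q(v\mid x)\le e^{\epsilon}p(v\mid x)\quad\text{for all prefixes }x\text{ and tokens }v.$$
Dependence on the prefix is otherwise arbitrary.

A *call* submits one string and returns $q(\cdot\mid x)$ at each of its prefixes $x$ of length less than $T$. An *exact sampler* knows $p,\epsilon,T$, makes adaptive calls on arbitrary strings, and outputs $X_{1:T}\sim Q$ for every $\epsilon$-close target. Computation and access to $p$ are free.

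A *draft–verify scheme* is a sampler that works in rounds. In each round it drafts a continuation of the committed prefix from $p$ and makes one call. It then either commits the whole draft or *rejects*, committing a proper prefix of the draft and one further token. It may keep private state between rounds.

The *hard target* has vocabulary $\{\pm1\}$ and uniform $p$. Give each prefix $x$ an independent uniform sign $\chi(x)$, and set
$$q(v\mid x)=\tfrac12\bigl(1+a\chi(x)v\bigr),\qquad a=1-e^{-\epsilon}.$$
Every realization is $\epsilon$-close to $p$. Probabilities for this target include the randomness of $\chi$.

We use Cramér's theorem and the method of types [10]. Strings of length $n$ over an alphabet $\mathcal A$ have at most $m=(n+1)^{|\mathcal A|}$ empirical distributions, or *types*. Under an i.i.d. law $\mu$, the class of type $\nu$ has probability between $m^{-1}e^{-n\mathrm{KL}(\nu\|\mu)}$ and $e^{-n\mathrm{KL}(\nu\|\mu)}$.

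Let $\nu_b$ be the law on $\{\pm1\}$ with mean $b$, and put $I(b)=\mathrm{KL}(\nu_b\|\nu_0)$. Then $I''(b)=1/(1-b^2)$, and
$$\frac{b^2}2\le I(b)\le(1+|b|)\frac{b^2}2,\qquad \mathrm{KL}(\nu_b\|\nu_c)=I(b)-I(c)-I'(c)(b-c). \tag{2}$$

For all real $\theta$, define
$$r(\theta)=\sup_{\zeta>0}\frac{2\theta-1-\theta^2e^{-\zeta}}{\zeta}. \tag{3}$$
For $u\in(0,1]$, let $b(u)\in[-1,1]$ be positive when $u\ge1/2$ and negative otherwise, with
$$I(b(u))=\min\Bigl\{\frac1T\log\frac1{\min(u,1-u)},\ \log2\Bigr\}.$$
The *latency curve* is
$$N^\star(u)=D\,r\bigl(1+b(u)/\epsilon\bigr),\qquad D=\epsilon^2T/2 .$$

**Lemma 2.1** (Shape of the curve)**.** *The function $r$ is continuous and nondecreasing. It vanishes on $(-\infty,1/2]$ and solves (1) beyond, with $r(1)=1$. For $\theta>1/2$, $\theta\ne1$, the supremum in (3) is attained at $\zeta=\log(\theta^2/r)$. On $[1,\infty)$, $r$ is concave and strictly increasing, and $r(\theta)\le\theta$.*

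*Proof.* The values at $\theta\le1/2$ and $\theta=1$ are immediate. For other $\theta$, the quotient in (3) tends to $-\infty$ at zero and to $0$ from above at infinity. At its maximum, $r=\theta^2e^{-\zeta}$, which gives (1). The left side of (1) increases strictly on $[0,\theta^2]$, so $r$ is continuous.

Put $g=\theta r'/r$. Differentiating (1) twice gives
$$\zeta r'=2(1-r/\theta),\qquad \zeta r''=(r/\theta^2)(g^2-4g+2).$$
For $1/2<\theta<1$ we have $r<\theta^2<\theta$, so $r'>0$.

For $\theta>1$ and $z=e^\zeta$, solving (1) for $\theta$ gives $g=\frac2\zeta\bigl(z-1-\sqrt{z(z-1-\zeta)}\bigr)$. Hence, for $0\le c\le1$, the number $g-2c$ has the sign of
$$(1+c\zeta)^2-e^\zeta\bigl(1-(1-2c)\zeta\bigr).$$
This is negative for $c=1/2$. For $c=1-1/\sqrt2$ it equals $\sum_{j\ge3}(j(\sqrt2-1)-1)\zeta^j/j!>0$. Thus $2-\sqrt2<g<1$, which proves the remaining claims. □

Equation (1) also gives $r(\theta)\sim2\theta/\log\theta$ as $\theta\to\infty$.

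## 3 Token-level reductions and cost accounting

### 3.1 Reduction to a single pair

The *sign pair* consists of the i.i.d. laws $\bar p=\nu_{-\bar a}$ and $\bar q=\nu_{\bar a}$, where $\bar a=\tanh(\epsilon/2)$. It satisfies $\bar q(\xi)=e^{\epsilon\xi}\bar p(\xi)$.

**Lemma 3.1** (Universality of the sign pair)**.** *Every exact draft–verify scheme for the sign pair yields a scheme that is exact for all $\epsilon$-close pairs and has the same law of $N$.*

*Proof.* After a call, give each drafted token $v$ with prefix $x$ a random sign $\xi$ such that $\mathbb E[e^{\epsilon\xi}\mid x,v]=q(v\mid x)/p(v\mid x)$. Closeness makes this possible. Averaging over $v$ gives $\mathbb E[e^{\epsilon\xi}\mid x]=1$, which forces $\xi\sim\bar p$. The joint law of $(\xi,v)$ is therefore $\bar p(\xi)K(v\mid x,\xi)$ for a kernel $K$ computable from the call. Moreover,
$$\sum_\xi\bar q(\xi)K(v\mid x,\xi)=q(v\mid x). \tag{4}$$

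Run the given scheme on the signs. When it keeps signs, keep their tokens. When it appends a sign, append a token drawn from $K$.

Drafting and labeling is equivalent to drawing i.i.d. signs and passing them through $K$, and all decisions depend only on signs. So, given the entire run on signs, the committed tokens are generated successively from the committed signs by $K$. Those signs are i.i.d. $\bar q$, and (4) gives exactness. □

This is the randomized-response reduction from differential privacy [11]. It lets us design a verifier for one completely known pair.

### 3.2 Conditioning at Poisson cost

**Lemma 3.2** (Conditioning)**.** *Let $P$ be a known i.i.d. proposal law on $\mathcal A^n$, and let $P(A)=e^{-y}>0$. There is a draft–verify procedure with output law $P(\cdot\mid A)$ and at most $n$ rejections. Given the output, its number of rejections is stochastically dominated by $\mathrm{Poisson}(y)$.*

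*Proof.* We first specify the joint law of output and rejections. Draw $X\sim P(\cdot\mid A)$, and set
$$g_t=P(A\mid X_{1:t})/P(A),\qquad M_t=\max_{0\le s\le t}g_s\le e^y.$$
Take an independent unit-rate Poisson process on $(0,y]$. Mark position $t$ if $(\log M_{t-1},\log M_t]$ contains a point. The number of marks satisfies both bounds. It remains to realize the marks as rejections.

Condition on the tokens and marks through time $s$, where $s=0$ or $s$ is marked. Then $M_s=g_s$. Let $Z$ be the run of unmarked tokens that follows. For a string $w$ of length $t-s$, the probability that $Z$ begins with $w$ is
$$f(w)=P(w)\,\frac{g_t}{g_s}\,\frac{M_s}{M_t}\le P(w).$$

Extend $Z$ to length $n-s$ by the following rule: at the current string $w$, append $v$ with probability proportional to $P(wv)-f(wv)$. If the extended string passes through $w$ with probability $P(w)$, then the rule is applied at $w$ with probability $P(w)-\sum_vf(wv)$. Hence the extended string passes through $wv$ with probability $P(wv)$. By induction, it has the law of a fresh draft.

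The verifier draws a fresh draft and then samples $Z$, together with the following marked token if there is one, from their conditional law given that draft. □

The procedure is block verification [5] for the target $P(\cdot\mid A)$, written so that the law of its rejections is visible.

### 3.3 Balancing costs without changing the output law

Let $\pi$ be a positive distribution on a finite set $\Sigma$. An *action* $a$ is a finitely supported law of a pair $(\sigma,J)\in\Sigma\times\mathbb Z$. We read $\sigma$ as the output and $J$ as the cost in excess of a budget. Define the Laurent polynomial
$$f_{a,\sigma}(x)=\mathbb E_a[x^J;\text{ output }\sigma]-\pi(\sigma).$$

**Theorem 3.3** (Balancing)**.** *Suppose that the available actions include:*

1. *for each $x>0$ with $x\neq1$, an action $a$ with $(1-x)f_{a,\sigma}(x)>0$ for all $\sigma$;*
2. *an action with output law $\pi$ and $\mathbb EJ<0$;*
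3. *for each $\sigma$, an action $e_\sigma$ that always outputs $\sigma$;*
4. *an action $o$ that always has $J<0$ and outputs every $\sigma$ with positive probability.*

*Then there are a constant $C$ and a randomized rule for choosing successive actions such that the outputs are exactly i.i.d. $\pi$ and, on every run, $J_1+\dots+J_i\le C$ for all $i$.*

*Proof.* A *weighting* assigns real Laurent polynomials $w_a$, nonnegative on $(0,\infty)$, to finitely many actions, subject to $\sum_aw_a(1)f_{a,\sigma}(1)=0$ for every $\sigma$. For a weighting,
$$G_\sigma(x)=\frac1{1-x}\sum_aw_a(x)f_{a,\sigma}(x)$$
is a Laurent polynomial. Weightings can be added, and can be multiplied by Laurent polynomials that are nonnegative on $(0,\infty)$. Both operations act in the same way on $G$. We write $G>0$ when every $G_\sigma$ is positive.

*Step 1 (Positivity at one point).* For $x_0\ne1$, put weight $(1-x)^2$ on the action from assumption 1. Then $G(x_0)>0$.

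For $x_0=1$, put a constant weight $K$ on the action from assumption 2. On each $e_\sigma$ put the positive weight
$$\pi(\sigma)\bigl(1+t_\sigma(1-x)+t_\sigma^2(1-x)^2\bigr),\qquad\text{where }\sum_\sigma\pi(\sigma)t_\sigma=0.$$
This is a weighting, and differentiation gives
$$G_\sigma(1)=-\sum_aw_a(1)\,\mathbb E_a[J;\text{ output }\sigma]+\pi(\sigma)t_\sigma .$$
For large $K$, the sum over $\sigma$ is positive. Choose the $t_\sigma$ to make all $G_\sigma(1)$ equal. Then $G(1)>0$.

*Step 2 (Positivity on a compact interval).* By assumption 4, there is $L>1$ such that $(1-x)f_{o,\sigma}(x)\ge1$ for all $\sigma$ and all $x\notin[1/L,L]$. Cover $H=[1/(3L),3L]$ by finitely many open sets, on each of which some weighting from Step 1 has $G>0$. Take a continuous partition of unity subordinate to this cover. By the Weierstrass theorem, its members are uniform limits on $H$ of squares of polynomials. Using close approximations as multipliers gives one weighting with $G>0$ on $H$.

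We can also make all its weights, including that of $o$, strictly positive on $(0,\infty)$. For any action $a$ and large $K$, the constants $1$ on $a$ and $K\pi(\sigma)-\mathbb P_a(\sigma)>0$ on each $e_\sigma$ form a weighting. Add small multiples of finitely many of these.

*Step 3 (Positivity everywhere).* Add the weight
$$(1-x)^2\bigl((x/2L)^j+(2Lx)^{-j}\bigr)$$
to $o$. Its contribution to $G$ is positive outside $[1/L,L]$, and tends uniformly to zero on that interval as $j\to\infty$. For large $j$, it also exceeds the absolute value of any fixed Laurent polynomial everywhere outside $H$. So all $w_a$ and all $G_\sigma$ can be made strictly positive on $(0,\infty)$.

*Step 4 (Nonnegative coefficients).* We use Pólya's theorem [12, Theorem 56] in one variable: if a real Laurent polynomial is positive on $(0,\infty)$, then its product with $(1+x)^j$ has nonnegative coefficients for all large $j$. Multiply the weighting by such a power and rescale. Now all $w_a$ and $G_\sigma$ have nonnegative coefficients, and $\sum_aw_a(1)=1$.

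*Step 5 (The private state).* Let $\mathbb P(Y=y,A=a)$ be the coefficient of $x^y$ in $w_a$. Perform action $A$, obtaining an output and an excess $J$. Then
$$\mathbb E[x^{Y+J};\text{ output }\sigma]-\pi(\sigma)\,\mathbb E[x^Y]=(1-x)G_\sigma(x).$$
Setting $x=1$ shows that the output has law $\pi$. Summing coefficients through degree $y$ shows that
$$\mathbb P(Y+J\le y,\text{ output }\sigma)-\pi(\sigma)\,\mathbb P(Y\le y)$$
is a coefficient of $G_\sigma$, and hence is nonnegative. Thus, given any output, $Y+J$ is stochastically dominated by the unconditional law of $Y$.

A monotone coupling now produces, from $Y+J$ and the output, a variable $Y'\ge Y+J$ that has the law of $Y$ and is independent of the output. Repeat with $Y'$ in place of $Y$, drawing the next action from its conditional law given the state.

By induction, the state $Y_i$ has the law of $Y$ and is independent of the first $i$ outputs. The outputs are therefore i.i.d. $\pi$. Finally, $J_1+\dots+J_i\le Y_i-Y_0$, which is bounded because $Y$ has finite support. □

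Individual actions may be strongly biased and may exceed the budget. Theorem 3.3 removes all of the bias, and all but a constant of the accumulated excess.

## 4 Blockwise verification: a pathwise budget and its quantiles

### 4.1 A bound valid on every run

In this section, $p$ and $q$ are known positive distributions on a finite alphabet, used independently at each position. Put
$$\phi(z)=\log\sum_vp(v)^{1-z}q(v)^z,\qquad k_0=\tfrac12\max_{0\le z\le1}\phi''(z).$$
For a distribution $\nu$, let $\lambda(\nu)=\sum_v\nu(v)\log(q(v)/p(v))$ and $\Delta(\nu)=\mathrm{KL}(\nu\|q)$, so that $\mathrm{KL}(\nu\|p)=\lambda+\Delta$. Define
$$R(\nu)=\sup_{\zeta>0}\frac{(1-e^{-\zeta})\lambda(\nu)-e^{-\zeta}\Delta(\nu)}{\zeta}.$$
The function $R$ is lower semicontinuous, with $0\le R\le\max(\lambda,0)$ and $R(q)=\mathrm{KL}(q\|p)$. Comparison with (3) shows that, for $k>0$ and real $\theta$,
$$\lambda\le k(2\theta-1)\ \text{ and }\ \Delta\ge k(\theta-1)^2\quad\Longrightarrow\quad R\le k\,r(\theta). \tag{5}$$

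**Theorem 4.1** (Pathwise budget)**.** *Fix $\alpha>0$. For every sufficiently large $n$, there are a constant $C$ and an exact draft–verify scheme with the following property. The scheme produces blocks of $n$ tokens, together with i.i.d. fair bits $\iota_1,\iota_2,\dots$ independent of the text. Let $\nu^{(l)}$ be the type of block $l$, and put*
$$h_l=\max\{R(\nu^{(l)}),\ \iota_lk_0\}.$$
*On every run and for every $i$, the first $i$ blocks take at most $C+n\sum_{l\le i}(h_l+\alpha)$ calls.*

*Proof.* It suffices to prove the bound with $2\alpha$. Apply Theorem 3.3 to outputs consisting of a block and a bit, with $\pi$ the product of $Q$ and a fair bit. Give an output the budget $\kappa=\lceil n(h+\alpha)\rceil$, and let $J$ be the number of rejections minus $\kappa$. A block takes at most one more call than it has rejections. So the bound follows, for $n\ge2/\alpha$, once we check the four assumptions.

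Lemma 3.2 for singletons gives assumption 3. Accepting the whole draft and tossing a fair bit gives the action $o$ of assumption 4. Fix $x_1>1$ with $x_1^\alpha>\max_v p(v)/q(v)$. Since $\kappa\ge\alpha n$, the action $o$ also satisfies assumption 1 for $x\ge x_1$.

*Step 1 (A scalar condition).* For a block in the type class $A$, put $y=\log(1/P(A))$, and define
$$Z(x)=\mathbb E_\pi\bigl[x^\kappa e^{(1-x)y}\bigr].$$
Consider the action that chooses a type class $A$ and a bit with probability $\frac12Q(A)x^\kappa e^{(1-x)y}/Z(x)$, and then applies Lemma 3.2 to $A$.

A $\mathrm{Poisson}(y)$ variable has generating function $e^{(x-1)y}$, and $P(\cdot\mid A)=Q(\cdot\mid A)$. Hence $\mathbb E[x^J;\text{ output }\sigma]$ is at least $\pi(\sigma)/Z(x)$ if $x<1$, and at most $\pi(\sigma)/Z(x)$ if $x>1$. For assumption 1, it is thus enough to prove
$$Z(x)<1\quad(0<x<1),\qquad Z(x)>1\quad(1<x<x_1).$$
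Write $x=e^{-\zeta}$. The constants $B,c,\zeta_0>0$ below do not depend on $n$.

*Step 2 (Near $x=1$).* We have $0\le y,\kappa\le Bn$. For large $n$, lower semicontinuity of $R$ gives $\kappa\ge y+\alpha n/2$ for all types in a fixed neighborhood of $q$. The other types have total $Q$-probability at most $e^{-cn}$. So $\mathbb E_\pi[\kappa-y]\ge\alpha n/3$, and the action of Step 1 with $x=1$ satisfies assumption 2.

Choose $\zeta_0<\min\{1,c/B,\alpha/(3B)\}$. The convex function $\zeta\mapsto\mathbb E_\pi e^{\zeta(y-\kappa)}$ equals $1$ at zero. At $\zeta_0$ it is at most $e^{-\zeta_0\alpha n/2}+e^{(\zeta_0B-c)n}<1$. It bounds $Z$ from above, so $Z<1$ for $0<\zeta\le\zeta_0$.

For $-\zeta_0\le\zeta<0$, Jensen's inequality gives
$$\log Z\ge|\zeta|\,\mathbb E_\pi\kappa-(e^{|\zeta|}-1)\,\mathbb E_\pi y\ge|\zeta|n\bigl(\alpha/3-B|\zeta|\bigr)>0.$$

*Step 3 (The range $\zeta\ge\zeta_0$).* Each type class has $Q(A)=e^{n\lambda-y}$ and $y\ge n(\lambda+\Delta)$. Therefore
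$$Q(A)e^{(1-x)y}=e^{n\lambda-xy}\le e^{n\zeta R}.$$
Summing over types gives $Z\le me^{-\zeta\alpha n}<1$ for large $n$.

*Step 4 (The range $e^{\zeta_0}\le x<x_1$).* The power-mean inequality gives
$$\sum_AQ(A)P(A)^{x-1}\ge m^{1-x}\Bigl(\sum_AQ(A)^{1/x}P(A)^{1-1/x}\Bigr)^x=m^{1-x}e^{nx\phi(1/x)}.$$
Since $\phi(0)=\phi(1)=0$ and $\phi''\le2k_0$ on $[0,1]$, we have
$$x\phi(1/x)\ge-k_0(1-1/x)\ge-k_0\log x.$$
Outputs whose bit is $1$ have $\kappa\ge n(k_0+\alpha)$. Keeping only these outputs gives $Z\ge\frac12m^{1-x}x^{\alpha n}>1$ for large $n$. □

The floor $k_0$ is needed only in Step 4, and only on half of the blocks. The other half will supply the optimal lower tail. For a horizon $T$, we run $\lceil T/n\rceil$ blocks and simulate positions beyond $T$ privately.

### 4.2 From budgets to upper quantiles

**Corollary 4.2** (Concave majorants)**.** *Let $\rho$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\max\{k_0,R(\nu)\}\le\rho(\Delta(\nu))$ for every $\nu$. For large $n$, the scheme of Theorem 4.1 satisfies, for all $T$ and all $u\in(0,1)$,*
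$$N[u]\le(T+n)\Bigl(\rho\Bigl(\frac1T\log\frac1{1-u}\Bigr)+2\alpha\Bigr)+C.$$

*Proof.* The output blocks are independent, and $\mathbb Ee^{n\Delta(\nu^{(l)})}\le m$. By Markov's inequality, with probability at least $u$, the average of $\Delta(\nu^{(l)})$ over the $\lceil T/n\rceil$ blocks is at most $\frac1T\log\frac1{1-u}+\frac{\log m}n$. Apply Theorem 4.1 and Jensen's inequality. By concavity, the term $(\log m)/n$ raises $\rho$ by at most $\rho((\log m)/n)-\rho(0)$, which is at most $\alpha$ for large $n$. □

The scheme does not depend on $u$, so it satisfies all of these bounds together.

## 5 Order optimality: lower bounds, the full law, and temperature

### 5.1 What one call can gain

For the hard target and an output $X$, put $S=\sum_{t\le T}\chi(X_{<t})X_t$. If the sampler is exact, $S$ is a sum of $T$ independent signs of mean $a$.

**Proposition 5.1** (Call inequality)**.** *Let $N'$ count the calls of any sampler on the hard target. For $\beta\in(0,1]$, $\zeta>0$, $s=1-e^{-\zeta}$ and every integer $j\ge0$,*
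$$\mathbb P(N'\le j,\ S\ge\beta T)\le\exp\bigl((j+1)(\zeta+s\beta)-sTI(\beta)\bigr). \tag{6}$$

*Proof.* Put $F(x)=\prod_t(1+\beta\chi(x_{<t})x_t)$. Call a string *known* if it is empty or extends, by one token, a prefix whose sign has been revealed. Let $\Phi$ be the maximum of $F$ over known strings. Initially $\Phi=1$.

Suppose a call reveals a new sign, and let $z$ be the shortest prefix of the query whose sign was unrevealed. Then $z$ is known. Given the past, the signs at $z$ and at the longer prefixes of the query are independent and uniform. Along these prefixes, $F$ is a nonnegative martingale starting at $F(z)\le\Phi$.

Let $M$ be the larger of $1$ and this martingale's maximum divided by $\Phi$. The maximal inequality gives $\mathbb P(M>t)\le1/t$ for $t\ge1$, and so $\mathbb EM^s\le1/(1-s)=e^\zeta$, both conditionally on the past. The call multiplies $\Phi$ by at most $(1+\beta)M$.

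Stop the sampler after $j$ calls. If it has finished, make one more call on its output, which makes the output known. At the end, $\mathbb E\Phi^s\le e^{(j+1)(\zeta+s\beta)}$. On the event in (6), $\Phi\ge F(X)\ge e^{TI(\beta)}$. Markov's inequality completes the proof. □

The proposition allows arbitrary query strings, returns to abandoned branches, and reuse of all earlier answers.

### 5.2 The optimal latency distribution

**Theorem 5.2** (Asymptotic order optimality)**.** *For every $\eta\in(0,1)$ there is $\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there are a draft–verify scheme and a number $T_0$ such that, for all $T\ge T_0$ and all $u\in(0,1]$:*

*(a) On every $\epsilon$-close pair, the scheme is exact and its number of calls satisfies*
$$N[u]\le N^\star(u)+\eta D.$$

*(b) On the hard target, the number of calls of every exact sampler satisfies*
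$$N'[u]\ge(1-\eta)N^\star(u)-\eta D.$$

*Consequently, for every nondecreasing $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\varphi\bigl((1-\eta)N-2\eta D\bigr)\le\mathbb E\,\varphi(N').$$
*If one restricts to $u\ge1/2$, part (a) holds for every $\epsilon>0$.*

*Proof.* Put $k=\epsilon^2/2$. Choose $\gamma\in(0,1/4)$ such that $|r(\theta)-r(\theta')|\le\eta/2$ whenever $\theta,\theta'\le1$ and $|\theta-\theta'|\le2\gamma$. Below, "small $\epsilon$" depends only on $\eta$ and $\gamma$.

For (a), apply Theorem 4.1 to the sign pair with $\alpha=\eta k/8$ and $n$ large, and then apply Lemma 3.1. Here $\phi''$ is a variance of $\epsilon\xi$, so $k_0\le k$.

*Step 1 (Attaining the upper quantiles).* A type of mean $\bar a+d$ has $\lambda=\epsilon(\bar a+d)\le k+\epsilon d$. By (2), it also has $\Delta\ge d^2/2$. So (5) gives
$$R\le k\,r(1+d/\epsilon). \tag{7}$$
For $d\ge0$, we moreover have $\Delta\ge I(d)$, because $I''$ increases on $[0,1)$. Corollary 4.2 therefore applies with
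$$\rho(t)=k\,r\bigl(1+I^{-1}(\min\{t,\log2\})/\epsilon\bigr),$$
where $I^{-1}$ takes values in $[0,1]$. This function is concave by Lemma 2.1 and the concavity of $I^{-1}$.

Since $\rho$ is bounded, for large $T$ we obtain $N[u]\le N^\star(u)+\eta D/3$ for all $u\in[1/2,1)$. Letting $u\uparrow1$ covers $u=1$. In particular, $N[1/2]\le(1+\eta/2)D$ for large $T$. This step did not require small $\epsilon$.

*Step 2 (Attaining the lower quantiles).* Let $u<1/2$ and $\theta=\max\{1+b(u)/\epsilon,1/2\}$. Then $N^\star(u)=Dr(\theta)$ and $u\le e^{-D(1-\theta)^2}$. If $\theta+2\gamma\ge1$, the bound on the median suffices.

Otherwise, once $n\ge2/(\epsilon\gamma)$, there is a type of mean $\bar a+\epsilon(\theta'-1)$ with $\theta'\in[\theta+\gamma,\theta+2\gamma]$. By (2), for small $\epsilon$ it satisfies
$$\Delta\le\frac{k(1-\theta')^2}{1-\epsilon^2}\le k\bigl((1-\theta)^2-\gamma^2/2\bigr).$$
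All blocks have this type and bit $0$ with probability at least $(e^{-n\Delta}/2m)^{\lceil T/n\rceil}$. This is at least $u$ when $\log(2m)/n\le k\gamma^2/4$ and $T$ is large. On that event, Theorem 4.1 and (7) give
$$N\le(T+n)\bigl(kr(\theta')+\alpha\bigr)+C\le\bigl(r(\theta)+\eta\bigr)D.$$
All thresholds are uniform in $u$, so (a) follows.

For (b), suppose that the bound fails along a sequence $T\to\infty$ with levels $u_T$. Pass to a subsequence on which $b(u_T)\to b$, and put $\theta=1+b/\epsilon$. It suffices to prove
$$\liminf N'[u_T]/D>(1-\eta)r(\theta)-\eta. \tag{8}$$

*Step 3 (The lower bound when $b>0$).* Put $\beta=a+(1-a)b$ and $\Delta=\mathrm{KL}(\nu_\beta\|\nu_a)$. The laws $\nu_\beta$ and $\nu_a$ arise from $\nu_b$ and $\nu_0$ by mixing in $\nu_1$ with weight $a$. Joint convexity gives $\Delta\le(1-a)I(b)<I(b)$.

By Cramér's theorem, $\mathbb P(S\ge\beta T)=e^{-T(\Delta+o(1))}$, which is exponentially larger than $1-u_T$. So (6), with $j=N'[u_T]$, gives
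$$\liminf\frac{N'[u_T]}T\ge\frac{s\bigl(I(\beta)-\Delta\bigr)-e^{-\zeta}\Delta}{\zeta+s\beta}. \tag{9}$$
By (2),
$$I(\beta)-\Delta\ge\frac{a^2}2+a(1-a)b\ge(1-2\epsilon)k(2\theta-1),\qquad \Delta\le(1+b)k(\theta-1)^2.$$

Write $r=r(\theta)$, and take $\zeta=\log(\theta^2/r)$, which is at least $\log\theta$. Put $\omega=\min\{1,1/\log\theta\}$ and $v=e^{-\zeta}(\theta-1)^2=r(1-1/\theta)^2$. Then
$$s(2\theta-1)=r\zeta+v,\qquad v\le r\zeta\omega,\qquad s\le\zeta\omega .$$
The right side of (9) is therefore at least
$$k\,r\cdot\frac{1-2\epsilon-(2\epsilon+b)\omega}{1+(\epsilon+b)\omega}.$$
Splitting at $b=\sqrt\epsilon$ shows that $b\omega\le\max\{\sqrt\epsilon,\,2/\log(1/\epsilon)\}$. So the fraction tends to $1$ as $\epsilon\to0$, uniformly in $b$. This proves (8) for small $\epsilon$.

*Step 4 (The lower bound when $b\le0$).* Put $\theta'=\theta-\gamma$. If $\theta'\le1/2$, then $r(\theta)\le\eta/2$ and (8) is trivial. Otherwise $|b|<\epsilon/2$, and (2) gives
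$$u_T\ge\exp\bigl(-(1+\epsilon)D(1-\theta)^2-o(T)\bigr).$$

Take $\beta=\epsilon\theta'$ and $j=\lfloor Dr(\theta')/(1+\epsilon)\rfloor-1$, and let $\zeta$ attain (3) at $\theta'$. The exponent in (6) is at most
$$D\bigl(r(\theta')\zeta-s\theta'^2\bigr)=-D(1-\theta')^2.$$
Since $a\ge\epsilon-\epsilon^2/2$, Hoeffding's inequality gives $\mathbb P(S<\beta T)\le e^{-D(1-\theta'-\epsilon/2)^2}$.

For small $\epsilon$, both probabilities are $o(u_T)$. Hence $N'[u_T]>j$ eventually, and the left side of (8) is at least $r(\theta)-\eta/2-\epsilon>r(\theta)-\eta$. This proves (b).

Finally, (a) and (b) give $(1-\eta)N[u]-2\eta D\le N'[u]$ for all $u$. Apply $\varphi$ and integrate over $u$. □

Theorem 5.2 shows that, to leading order in this class, no quantile has to be traded against another.

### 5.3 A temperature law for upper quantiles

**Corollary 5.3** (Temperature law)**.** *Let the target be i.i.d. with a fixed, positive, nonuniform law $q$ on a finite vocabulary, and let the proposal be $p\propto q^\tau$. Put*
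$$k=\tfrac12(\tau-1)^2\,\mathrm{Var}_q(\log q).$$
*Fix $\eta>0$ and $0<x_0<x_1$. For every $\tau\ne1$ close enough to $1$, one exact draft–verify scheme satisfies*
$$\limsup_{T\to\infty}\frac{N[1-e^{-x^2kT}]}{kT}\le r(1+x)+\eta\qquad\text{for all }x\in[x_0,x_1].$$
*For all exact draft–verify schemes with these proposals, the corresponding lower limit is at least $r(1+x)-\eta$.*

*Proof.* Here $o(1)$ refers to $\tau\to1$. Since $\log(q/p)$ equals $(1-\tau)\log q$ plus a constant, $\phi''=(2+o(1))k$ uniformly on bounded intervals. As $\phi(0)=\phi(1)=0$, it follows that $k_0=(1+o(1))k$ and $\phi(1+t)=(1+o(1))kt(1+t)$, uniformly for bounded $t>0$.

*Step 1 (Upper bound).* Let $\rho(\Delta)$ equal $k\,r(1+\sqrt{\Delta/k})$ for $\Delta\le x_1^2k$, and continue it by its tangent line. The tangent has a slope $c>0$ depending only on $x_1$. By concavity, $\rho(\Delta)$ dominates both $c\Delta$ and $k\,r(1+\sqrt{\Delta/k})$ everywhere.

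Nonnegativity of relative entropy to the law proportional to $p^{-t}q^{1+t}$ gives $t\lambda\le\Delta+\phi(1+t)$. Write $\Delta=ky^2$, and fix $y_1=\max\{1,4/c\}$.

- For $y\le y_1$, take $t=y$, or a limit if $y=0$. Then $\lambda\le k(1+2y)+o(k)$. The formula for $R$ is $1$-Lipschitz in $\lambda$, so (5) gives $R\le k\,r(1+y)+o(k)$.
- For $y>y_1$, take $t=y_1$. Then $R\le\max(\lambda,0)\le4\Delta/y_1\le c\Delta$.

Corollary 4.2 now applies with $\rho+o(k)$ and $\alpha=\eta k/4$.

*Step 2 (Lower bound).* Let $p_z\propto p^{1-z}q^z$, where $z=1+(1-\gamma)x$ and $\gamma>0$ is small and fixed. The estimates on $\phi$ give
$$\mathrm{KL}(p_z\|p)=(z^2+o(1))k,\qquad \mathrm{KL}(p_z\|q)=((z-1)^2+o(1))k.$$

Put $F=\prod_tp_z(X_t)/p(X_t)$. Along a fresh draft this is a martingale, and an appended token multiplies it by at most $e^{o(1)}$. Applying the argument of Proposition 5.1 to the committed prefix gives
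$$\mathbb P\bigl(N\le j,\ \log F\ge T\,\mathrm{KL}(p_z\|p)\bigr)\le\exp\bigl(j\zeta(1+o(1))-sT\,\mathrm{KL}(p_z\|p)\bigr).$$
By exactness and Cramér's theorem, the event $\log F\ge T\,\mathrm{KL}(p_z\|p)$ has exponential rate $\mathrm{KL}(p_z\|q)<x^2k$. So the lower limit is at least $(sz^2-(z-1)^2)/\zeta-o(1)$. At the optimal $\zeta$, this is $r(z)-o(1)$. Taking $\gamma$ small finishes the proof. □

The token-level law in [1] is linear in $|\tau-1|$ and involves the mean absolute deviation of $\log q$. In the range of Corollary 5.3, the optimal quantiles are quadratic in $\tau-1$ and involve its variance.

## 6 Applications and design guidelines

- **A good median is compatible with a hard deadline.** The upper half of Theorem 5.2(a) holds for every $\epsilon$. For $\epsilon=0.1$ we have $r(11)\approx5.02$. For large $T$, one scheme then has median at most $0.006T$ and never exceeds $0.026T$ calls. On the sign pair, standard speculative decoding averages about $0.05T$ rejections.

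- **Do not require each round to be exact.** Suppose the first token of every round has the target law given the whole execution history, as in token and block verification. On the sign pair, that token is rejected with probability at least $\tanh(\epsilon/2)$. Such a verifier takes $T$ calls with positive probability.

- **Context-dependent tempering is covered by the upper bound.** If all nonzero target conditionals are at least $\mu$, then $p\propto q^\tau$ is $\epsilon$-close to $q$ with $\epsilon=|\tau-1|\log(1/\mu)$.

- **Use the curve as a benchmark.** We give no useful bound on the block length $n$, the number of private states, or $T_0$. The construction establishes what is possible in target calls and is not an efficient implementation.

## 7 Related Work

**Optimal verification.** The stochastic-order question and the temperature family come from [1], although our proofs do not use its results. Yin et al. [4] prove mean optimality among token-level rules. Sun et al. [5] introduce block verification and prove that it maximizes expected output among verifiers that are exact round by round. Thomas et al. [6] extend this to verifiers with off-path information. The greedy variant in [5] already carries state between rounds, in order to lengthen a single round. Theorem 5.2 concerns every quantile of the total cost, and its lower bound covers all exact samplers in our call model.

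**Limits on speedup.** Pankratov and Alistarh [7], Pan [8], and Kobus and Gündüz [9] relate expected tokens per call to entropy, cross-entropy and relative entropy. They allow draft trees, which we do not treat.

**Mathematical tools.** Lemma 3.1 adapts the reduction of Kairouz, Oh and Viswanath [11]. Mossel and Peres [13] use Pólya's theorem for exact simulation of coins. Turning strict generating-function inequalities into an order relation by adding an auxiliary variable is the idea behind catalytic majorization [14] and catalytic stochastic dominance [15]. In Theorem 3.3, the auxiliary variable must also select the action, produce a prescribed output law, and return independent of that output.

## 8 Conclusion

For uniformly close drafters and one sequence per call, the minimax latency distribution has an explicit form as $T\to\infty$ and then $\epsilon\to0$, and one draft–verify scheme attains all of it. Three questions remain open here: the exact quantile curve at fixed $\epsilon$, its analogue for draft trees, and an efficient construction of the private state.
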